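# Tight Bounds for Stretching the Domain of a Private Tester via Black-Box Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Many statistical tests are stable only on well-behaved data. To make such a test differentially private, one must stretch its guarantee to all datasets. The independence tester of Aliakbarpour, Diakonikolas, Kane and Rubinfeld does this with one black-box call, losing a factor of four in the privacy parameter. There, a dataset is well behaved if no element is much more frequent in one half of the sample than in the other.

We determine how far this step generalizes. Suppose a tester is $\xi$-private on a known set of datasets, where the sample size $s$ equals the domain size $n$ and is at least a fixed polynomial in $1/\xi$. With $(ns)^k$ calls to the tester and unlimited other computation, the best privacy parameter compatible with preserving its answers on the set is $\Theta(\xi+\sqrt{\xi/k})$, in the worst case over sets. Thus polynomially many calls are no better than one, up to constants, and a constant-factor loss requires $s^{\Omega(1/\xi)}$ calls. The lower bound holds for the same frequency condition, imposed on at most $n^2$ overlapping events. For a different set, and $k\xi\log s$ small, it holds up to a factor $\sqrt{\log s}$ even if correctness is required only on i.i.d. samples from a given family of distributions.

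## 1 Introduction

We study a step that recurs in *private hypothesis testing*. A tester has to be correct only on data drawn from a statistical model, but it has to be private on every input. It is therefore natural to prove privacy first on a set $\mathcal X^*$ of well-behaved datasets, and to handle the remaining datasets afterwards.

In [ADKR19, Sections C.3–C.5], the second step is called *stretching the domain*, and it completes a nearly optimal private independence tester. The samples are arranged in two rows. A dataset is well behaved if, for each domain element, its top frequency $t$ and bottom frequency $b$ satisfy $t\le A(b+1)$. A randomized filter repairs every other dataset, and the tester is run once on the result. The filter knows nothing about the tester, and it turns the privacy parameter $\xi$ into $4\xi$.

One might hope for such a reduction for every set $\mathcal X^*$, perhaps with polynomially many calls. Indeed, a $2\xi$-private extension always exists [BCSZ18]. We show that black-box reductions cannot find it, and we determine what they can achieve.

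**Our Contributions.** Consider datasets of $s$ samples from $[n]$. A procedure may call the given tester $(ns)^k$ times, and we ask for the privacy parameter $\xi'$ that it can guarantee on all datasets.

*Lower Bound for Overlapping Events:* Let $n=s$ be at least a constant times $\xi^{-8}$. Impose the condition $t\le A(b+1)$ on a suitable family of at most $n^2$ events, in place of single elements. Then every procedure that preserves the tester's answers on this set has $\xi'=\Omega(\xi+\sqrt{\xi/k})$ (Theorem 3.5). The calls may be adaptive and may return exact acceptance probabilities.

*Matching Upper Bound:* For every set and every $\xi\ge 1/s$, one can achieve $\xi'=O(\xi+\sqrt{\xi/k})$ using ordinary runs of the tester. One run gives $O(\sqrt\xi)$ (Theorem 3.4).

*Lower Bound for Random Samples:* Suppose $s\xi^2$ is large and $k\xi\log s$ is small. For the typical set of a suitable statistical model, $\xi'=\Omega(\sqrt{\xi/(k\log s)})$, even if answers must be preserved only on i.i.d. samples from the model (Theorem 3.7).

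On our hard sets, a reduction with polynomially many calls must start from a tester that is roughly $\xi'^2$-private. A sample cost proportional to $1/\sqrt\xi$, like the one in [ADKR19], then becomes proportional to $1/\xi'$. Our bounds count only calls. They do not restrict methods that inspect the tester's code, and our procedure is not claimed to be time-efficient.

**Related Work** Private identity and closeness testing are studied in [ADR18, ASZ18, Zha21]. Passing from a restricted set to all inputs is a standard tool in graph privacy [BBDS13, KNRS13]. It is also used in high-dimensional testing [CKMUZ20], through McShane's Lipschitz extension [McS34]. Borgs, Chayes, Smith and Zadik [BCSZ18] prove the general extension theorem and ask when it can be made efficient. We settle the worst-case black-box version of that question for testers.

The closest lower bounds concern local Lipschitz filters [JR13, LLRV25] and wrappers for untrusted functions [LRSS25, SS25]. Linder, Raskhodnikova, Smith and Steinke [LRSS25] prove a query lower bound using two cones separated by a hidden jump, and we borrow this shape. Their hard functions are not Lipschitz, so their bound does not apply to a trusted tester. All of our hard testers keep their privacy promise on a fixed, known set. This permits only small jumps, which we accumulate along a chain of hybrids.

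A procedure that runs the tester once is an affine extension operator. Square-root obstructions for such operators are familiar in metric geometry [JLS86, NR17]. To our knowledge, those arguments do not cover adaptive, nonlinear procedures. Our upper bound combines a soft form of McShane's formula with the exponential mechanism [MT07] and a cutoff in the style of propose-test-release [DL09].

## 2 Preliminaries

### 2.1 Definitions

**Notation:** A dataset is a point of $\mathcal X=[n]^s$, where $n,s\ge2$. We write $d$ for Hamming distance, and call two datasets neighbors if their distance is one. A function $f$ is $\lambda$-Lipschitz if $|f(X)-f(Y)|\le\lambda\, d(X,Y)$ for all $X,Y$ in its domain. Throughout, $0<\xi\le1$ and $k$ is a positive integer.

**Privacy:** A tester $\mathcal A$ outputs accept or reject. It is *$\xi$-private on* $\mathcal X^*\subseteq\mathcal X$ if, for both outputs $o$ and all $X,Y\in\mathcal X^*$,
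$$\Pr[\mathcal A(X)=o]\le e^{\xi d(X,Y)}\Pr[\mathcal A(Y)=o].$$
Since $1-e^{-u}\le u$, its acceptance probability is then $\xi$-Lipschitz on $\mathcal X^*$.

Conversely, call a function *$\xi$-smooth* if it is $(\xi/5)$-Lipschitz and takes values in $[1/5,4/5]$. A tester whose acceptance probability is $\xi$-smooth on $\mathcal X^*$ is $\xi$-private there, because each probability ratio is at most $1+\xi d(X,Y)$.

**Stretching procedures:** A *$(\xi,\xi')$-stretching procedure* for $\mathcal X^*$ is a randomized algorithm $\mathcal B$ that knows $\mathcal X^*$, receives a dataset, and may call a tester $\mathcal A$ on datasets of its choice. Whenever $\mathcal A$ is $\xi$-private on $\mathcal X^*$, we require:

- **Privacy:** $\mathcal B$ is $\xi'$-private on $\mathcal X$.
- **Faithfulness:** for every $X\in\mathcal X^*$, if $\mathcal A(X)$ gives an answer with probability at least $3/4$, then $\mathcal B(X)$ gives it with probability at least $2/3$.

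In the lower bounds, a call returns the exact acceptance probability. In the upper bound, it returns only the outcome of one run.

**Ratio sets:** For even $s$, split a dataset into a top row and a bottom row of length $s/2$. For an event $E\subseteq[n]$, let $t_E$ and $b_E$ count the samples of the two rows that lie in $E$. For a family $\mathcal E$ of events, define
$$\mathcal X^*(\mathcal E,A)=\{X:\ t_E(X)\le A\,(b_E(X)+1)\text{ for all }E\in\mathcal E\}.$$
The set used in [ADKR19] is the case in which $\mathcal E$ consists of the singletons.

## 3 General approach for bounding the cost of stretching

We first describe the source of the trade-off informally. We then give a general lower bound on the Boolean cube and a matching procedure, and finally apply the lower bound to sets of samples. Proofs are in the appendices.

### 3.1 Stretching with a single call

The simplest procedure runs the tester on a nearest point of $\mathcal X^*$, and fades to a fair coin as the distance to $\mathcal X^*$ grows to $r$. The nearest points of two neighbors can be about $r$ apart, which costs $r\xi$. Fading costs $1/r$. The best choice of $r$ gives $\sqrt\xi$.

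Now let $\mathcal X^*$ be a code of distance $r$. A private tester may then jump by about $r\xi$ across any cut. We place such a cut between two inputs at distance $\Theta(k)$, so that $s^k$ calls from either side are unlikely to cross it. This forces $\xi'$ to be at least of order $\min\{r\xi/k,\,1/r\}$, which is $\sqrt{\xi/k}$ for the right $r$.

### 3.2 A general lower bound

Fix $\xi$ and integers $\ell,N$ such that
$$\ell\ge8,\qquad \ell\xi\le10^{-5},\qquad N\ge(120/\xi)^2. \tag{1}$$
Put $R=15/\xi$ and $r=\lceil\sqrt{\ell R}\,\rceil$. Then
$$1000\,\ell\le r\le R/600,\qquad 8R\le\sqrt N. \tag{2}$$
To hide a cut from both sides, we need a graph of large degree that stays close to the code.

**Definition 3.1** (Hard code). *A set $\mathcal C\subseteq\{0,1\}^N$ is a* hard code *if its distinct points are at distance at least $r$, and there is a nonempty graph $G$ on a subset of $\{0,1\}^N$ such that:*

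1. *every vertex is within distance $113r$ of $\mathcal C$;*
2. *adjacent vertices are at distance exactly $2\ell$;*
3. *every vertex has degree at least $\frac12N^{-\ell/4}\binom N{2\ell}$.*

Hard codes can be defined by counting constraints alone, which will let us express them through frequencies. The following lemma is proved in Section E.

**Lemma 3.2.** *Under (1), there is a hard code of the form $\{x\in\{0,1\}^N:Hx=c\}$, where $H\in\{0,1\}^{m\times N}$, $m\le N$, and the equations are over the integers.*

**Theorem 3.3.** *Assume (1), and let $\mathcal C$ be a hard code. Suppose an algorithm receives $x\in\{0,1\}^N$, makes at most $N^{\ell/8}$ adaptive queries to a function $f$ on $\mathcal C$, and accepts with probability $B_f(x)$. Suppose that for every $\xi$-smooth $f$:*

*(a) $B_f$ is $\Delta$-Lipschitz on $\{0,1\}^N$;*

*(b) for $y\in\mathcal C$, we have $B_f(y)\ge3/5$ if $f(y)=4/5$, and $B_f(y)\le2/5$ if $f(y)=1/5$.*

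*Then $\Delta\ge1/(2300\,r)=\Omega(\sqrt{\xi/\ell})$.*

### 3.3 Designing a matching procedure

We replace the value at the nearest point by a soft maximum over nearby points. This quantity has low sensitivity, and the calls are spent on estimating it.

Here and in Section B, $r$ is a free positive integer. Let $d^*(X)$ be the distance from $X$ to $\mathcal X^*$, and set
$$W=ns,\qquad P=\lceil32\,r\,W^{24\xi r^2}\rceil,\qquad K=\lceil r^2\ln(2rP)\rceil.$$

---

**Algorithm 1** A stretching procedure with parameters $r$ and $\alpha$, on input $X$

1. Let $\phi(X)=(1-\alpha)\max\{0,\,1-d^*(X)/r\}$. With probability $1-\phi(X)$, output a fair coin and stop.
2. Draw $Y_1,\dots,Y_P$ independently from the distribution $\nu_X(Y)\propto W^{-3d(X,Y)}$ on $\mathcal X^*$.
3. Run $\mathcal A$ on each $Y_i$ a total of $K$ times. Let $\hat f_i$ be the fraction of accepting runs.
4. Accept with probability $\hat F=\frac1r\log_W\big(\frac1P\sum_iW^{r\hat f_i}\big)$.

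---

**Theorem 3.4.** *Fix a constant $\alpha\in(0,1/12]$, and let $\xi\ge1/s$. Every nonempty $\mathcal X^*\subseteq[n]^s$ has a $(\xi,\xi')$-stretching procedure that runs the tester at most $(ns)^k$ times, with*
$$\xi'=O\big(\xi+\sqrt{\xi/k}\big).$$
*One run suffices for $\xi'=O(\sqrt\xi)$. In both cases, the acceptance probabilities of the procedure and the tester differ by at most $\alpha$ on $\mathcal X^*$.*

### 3.4 Applications of the Lower Bound

Below, $c_0$ is a sufficiently large absolute constant. The first application shows that ratio sets are already as hard as arbitrary sets.

**Theorem 3.5.** *Let $n=s\ge c_0\,\xi^{-8}$ be even, and let $2\le A\le s^{1/4}$. For every $k$, there is a family $\mathcal E$ of at most $n^2$ events such that every $(\xi,\xi')$-stretching procedure for $\mathcal X^*(\mathcal E,A)$ with at most $(ns)^k$ calls satisfies*
$$\xi'=\Omega\big(\xi+\sqrt{\xi/k}\big).$$

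**Remark 3.6.** The theorem covers $A=\Theta(\log n)$, as in [ADKR19]. With a large enough constant, the hard set is then typical for every distribution.

To see this, let $A\ge3$ and randomly permute any dataset with $u$ samples in $E$. A violation requires $u>A$ and $b_E<u/4$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-A/8}$. So a permuted dataset, and hence an i.i.d. one, leaves the set with probability at most $|\mathcal E|e^{-A/8}$.

The same calculation shows that the theorem relies on faithfulness at every point of the set, which the filter of [ADKR19] provides. If only i.i.d. inputs mattered, a random permutation would serve as a filter for these sets. For the typical set of a restricted model, the obstruction persists even on i.i.d. inputs.

**Theorem 3.7.** *Let $n=s\ge c_0\,\xi^{-2}$ and $k\xi\ln s\le1/c_0$. There are a family $\mathcal D$ of distributions on $[n]$ and a permutation-invariant set $\mathcal X^*\subseteq[n]^s$ with the following properties.*

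1. *For each $p\in\mathcal D$, a dataset $X\sim p^{\otimes s}$ lies in $\mathcal X^*$ with probability at least $1-1/s$.*
2. *Every $(\xi,\xi')$-stretching procedure for $\mathcal X^*$ with at most $(ns)^k$ calls has $\xi'=\Omega\big(\sqrt{\xi/(k\log s)}\big)$, where faithfulness is now required only for each $p\in\mathcal D$, with both probabilities also taken over $X\sim p^{\otimes s}$.*

**Remark 3.8.** The proofs use the privacy of $\mathcal B$ only through the Lipschitz constant of its acceptance probability. Both theorems therefore hold for $(\xi',\delta')$-private procedures, with $\xi'+\delta'$ in place of $\xi'$.

## A Proof of Theorem 3.3

**Proof:** For $x\in\{0,1\}^N$ and $h\in[0,1]$, define a cone on $\mathcal C$ by
$$g_{x,h}(y)=\operatorname{clip}\big(1/5+h-d(x,y)/R\big),$$
where clip is projection onto $[1/5,4/5]$. This function is $(1/R)$-Lipschitz, hence $\xi$-smooth. It equals $1/5$ whenever $d(x,y)\ge R$.

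Let $(x,x')$ be a uniformly random directed edge of $G$. Its endpoints have the same distribution, and given either endpoint, the other is a uniformly random neighbor in $G$. Put
$$v(h)=\mathbf E\big[B_{g_{x,h}}(x)\big].$$
We show that $v$ must rise substantially between $0$ and $1$, and then that it can rise only slowly.

**The two ends.** Choose $z\in\mathcal C$ with $d(x,z)\le113r\le R/5$. Then $g_{x,0}(z)=1/5$ and $g_{x,1}(z)=4/5$. By (a) and (b),
$$v(1)-v(0)\ge 1/5-226\,r\Delta. \tag{3}$$

**A hybrid that keeps the promise.** Let $J=\lceil R/r\rceil$ and $\eta=1/J\le r/R$. For $h\le1-\eta$, define
$$u(y)=\begin{cases}g_{x,h}(y)&\text{if }d(x,y)\le d(x',y),\\ g_{x',h+\eta}(y)&\text{otherwise.}\end{cases}$$
The two cones differ pointwise by at most $\eta+2\ell/R\le2r/R$. Distinct $y,z\in\mathcal C$ are at distance at least $r$, so
$$|u(y)-u(z)|\le\frac{d(y,z)+2r}{R}\le\frac{3\,d(y,z)}R=\frac\xi5\,d(y,z).$$
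Thus $u$ is $\xi$-smooth, and (a) gives
$$|B_u(x)-B_u(x')|\le2\ell\Delta. \tag{4}$$

**The jump is hidden from both sides.** Say that $y$ *reveals $x'$ to $x$* if $d(x',y)\le\min\{d(x,y),R\}$. Both cones equal $1/5$ when both distances are at least $R$. Hence $u(y)\ne g_{x,h}(y)$ implies that $y$ reveals $x'$ to $x$. Likewise, $u(y)\ne g_{x',h+\eta}(y)$ implies that $y$ reveals $x$ to $x'$.

Fix $x$ and $y$. Let $S$ be the set of coordinates where they differ, and let $I$ be the set where $x$ and $x'$ differ. Then
$$d(x',y)=|S|+2\ell-2|S\cap I|.$$
So revealing requires $|S\cap I|\ge\ell$. By the triangle inequality, it also requires $|S|\le R+2\ell\le2R$. If $I$ were a uniformly random set of size $2\ell$, the probability of revealing would be at most
$$\binom{2\ell}{\ell}\Big(\frac{2R}N\Big)^{\ell}\le\Big(\frac{8R}N\Big)^\ell\le N^{-\ell/2}.$$
By the degree condition, $I$ is uniform over at least a $\frac12N^{-\ell/4}$ fraction of these sets. Therefore $y$ reveals $x'$ to $x$ with probability at most $2N^{-\ell/4}$.

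Now fix $x$ and the coins of the algorithm, and run it on $x$ with oracle $g_{x,h}$. Its queries do not depend on $x'$. Except with probability $2N^{-\ell/8}\le2/N$, none of them reveals $x'$, and then the run with oracle $u$ is identical. Hence
$$\big|\mathbf E[B_u(x)]-v(h)\big|\le2/N.$$
Conditioning on $x'$ instead gives $\big|\mathbf E[B_u(x')]-v(h+\eta)\big|\le2/N$. Together with (4),
$$v(h+\eta)-v(h)\le2\ell\Delta+4/N.$$

**Summing the steps.** We have $\ell J\le\ell R/r+\ell\le2r$, and $4J/N\le4R/N\le1/10$ by (2). Summing over $h=0,\eta,\dots,1-\eta$ gives $v(1)-v(0)\le4r\Delta+1/10$. Comparing with (3) yields $230\,r\Delta\ge1/10$. $\square$

## B Stretching an Arbitrary Set

In this section, we prove Theorem 3.4. Let $f$ be the acceptance probability of $\mathcal A$, which is $\xi$-Lipschitz on $\mathcal X^*$. Algorithm 1 estimates
$$F(X)=\frac1r\log_W\mathbf E_{Y\sim\nu_X}\big[W^{rf(Y)}\big]\in[0,1].$$
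The following lemma is proved in Section E.

**Lemma B.1.** *Suppose $1\le r\le1/(8\xi)$. Then:*

1. *$F$ is $(6/r)$-Lipschitz on $\mathcal X$;*
2. *$|F-f|\le1/r$ on $\mathcal X^*$;*
3. *if $d^*(X)\le r$ and $Y\sim\nu_X$, then $\mathbf E[W^{2rf(Y)}]\le8\,W^{24\xi r^2}\,\mathbf E[W^{rf(Y)}]^2$.*

**Proof of Theorem 3.4:**

**The cutoff.** Suppose Step 1 is followed by any rule with acceptance probability $\Gamma(X)$. Assume that $|\Gamma-f|\le\alpha/2$ on $\mathcal X^*$, and that $|\Gamma(X)-\Gamma(X')|\le\lambda$ for neighbors that both lie within distance $r$ of $\mathcal X^*$.

The overall acceptance probability is $\frac12+\phi(X)(\Gamma(X)-\frac12)$. It lies in $[\alpha/2,1-\alpha/2]$ and is within $\alpha$ of $f$ on $\mathcal X^*$, which implies faithfulness. Between neighbors within distance $r$ of $\mathcal X^*$, it changes by at most $\lambda+1/r$. If either neighbor is farther away, $\phi$ vanishes on both. The procedure is therefore private with
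$$\xi'=\frac2\alpha\Big(\lambda+\frac1r\Big). \tag{5}$$

**One run.** Replace Steps 2–4 by a run of $\mathcal A$ on a nearest point of $\mathcal X^*$. Then $\Gamma=f$ on $\mathcal X^*$, and we may take $\lambda=(2r+1)\xi$. With $r=\lceil\xi^{-1/2}\rceil$, equation (5) gives $\xi'=O(\sqrt\xi)$.

**Many runs.** Take
$$r=\Big\lfloor\min\Big\{\sqrt{k/(96\xi)},\ 1/(8\xi)\Big\}\Big\rfloor.$$
If $k<24$ or $r<10/\alpha$, then $\sqrt\xi=O(\xi+\sqrt{\xi/k})$ and one run suffices. Otherwise, use Algorithm 1, and let $d^*(X)\le r$.

By Lemma B.1 and Chebyshev's inequality, the average of the $W^{rf(Y_i)}$ is within a factor two of its mean, except with probability $1/r$. By Hoeffding's inequality and a union bound, $|\hat f_i-f(Y_i)|\le1/r$ for all $i$, except with probability $1/r$. When both events hold, $|\hat F-F(X)|\le2/r$.

Since $\hat F\in[0,1]$, its mean $\Gamma(X)$ is within $4/r$ of $F(X)$. Thus we may take $\lambda=14/r$, and $|\Gamma-f|\le5/r\le\alpha/2$ on $\mathcal X^*$. Equation (5) gives $\xi'=O(1/r)=O(\xi+\sqrt{\xi/k})$.

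Finally, $r\le s\le W$ and $W\ge4$. Hence $P\le W^{4+24\xi r^2}$ and $K\le2r^3P\le W^4P$. The number of runs is at most $PK\le W^{12+48\xi r^2}\le W^k$. $\square$

## C Ratio Sets with Overlapping Events

In this section, we prove Theorem 3.5. We choose a top row that forces the bottom row to encode a codeword, and continues to do so under a bounded number of changes.

**Proof:** First suppose $80k\xi>10^{-5}$. It then suffices to prove $\xi'=\Omega(\xi)$. Take $\mathcal E=\emptyset$, fix a dataset $X_0$, and consider the $\xi$-smooth function $\max\{1/5,\ 4/5-\xi d(X_0,\cdot)/5\}$. It takes the values $4/5$ and $1/5$ at two points at distance $\lceil3/\xi\rceil$. Faithfulness gives $\xi'\lceil3/\xi\rceil\ge1/3$, as needed.

Now suppose $80k\xi\le10^{-5}$. Put $\ell=80k$ and $N=\lfloor s^{1/4}\rfloor$. Then (1) holds, and $(ns)^k\le N^{10k}=N^{\ell/8}$. Let $\mathcal C=\{x:Hx=c\}$ be given by Lemma 3.2. Let $S_j$ be the support of the $j$-th row of $H$, and put $T=\lceil3/\xi\rceil\le\sqrt N$.

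**The bottom row.** Use $2N$ *literals* $(i,0),(i,1)$ for $i\in[N]$, and $s/2-N$ distinct *fillers*. For $x\in\{0,1\}^N$, let $\operatorname{enc}(x)$ be the row listing $(1,x_1),\dots,(N,x_N)$ and then the fillers.

A *requirement* $(E,\mu)$ asks that $b_E\ge\mu$. We use the following requirements:

- $(\{(i,0),(i,1)\},1)$ for every $i$, and $(\{a\},1)$ for every filler $a$;
- $(S_j\times\{1\},\,c_j)$ and $(S_j\times\{0\},\,|S_j|-c_j)$ for every $j$.

The first group consists of $s/2$ disjoint events, so it accounts for every slot of the row. A row meets this group exactly when it is a rearrangement of some $\operatorname{enc}(y)$. It then meets the second group exactly when $Hy=c$.

**The top row and the events.** For each $\mu\in\{0,\dots,N\}$, introduce $T$ new symbols, the *guards of level $\mu$*. Let $\tau$ be a row containing $\lfloor A\mu\rfloor+1$ copies of each guard of level $\mu$, for every $\mu$, padded with one new blank symbol. The guards fit, since they occupy at most $(N+1)T(AN+1)=O(s^{7/8})$ slots. We have used at most $s/2+N+(N+1)T+1\le n$ symbols.

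Let $\mathcal E$ contain $E\cup\{\gamma\}$ for every requirement $(E,\mu)$ and every guard $\gamma$ of level $\mu$. Then $|\mathcal E|\le(s/2+2N)T\le n^2$. Write $\mathcal X^*=\mathcal X^*(\mathcal E,A)$ and $\iota(x)=(\tau,\operatorname{enc}(x))$. The map $\iota$ preserves distances. It sends $\mathcal C$ into $\mathcal X^*$, because $\lfloor A\mu\rfloor+1\le A(\mu+1)$.

**Decoding.** Let $D(Y)$ be the distance from $Y$ to the image of $\iota$. Suppose $Y\in\mathcal X^*$ and $D(Y)<T$. Each changed entry removes a top copy, or adds a bottom copy, of at most one guard. So every level $\mu$ has a guard $\gamma$ that keeps all its top copies and is absent from the bottom row.

For a requirement $(E,\mu)$, the constraint for $E\cup\{\gamma\}$ now gives $A\mu<A(b_E(Y)+1)$. Hence $b_E(Y)\ge\mu$. The bottom row of $Y$ is therefore a rearrangement of $\operatorname{enc}(y)$ for a unique $y\in\mathcal C$, which we denote by $\operatorname{dec}(Y)$.

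For two such datasets,
$$d(\operatorname{dec}(Y),\operatorname{dec}(Y'))\le d(Y,Y').$$
Indeed, each coordinate on which the decodings differ gives a literal that occurs in the bottom row of $Y$ but not in that of $Y'$.

**Lifting testers.** Given a $\xi$-smooth $f$ on $\mathcal C$, define on $\mathcal X^*$
$$\tilde f(Y)=\begin{cases}\min\{f(\operatorname{dec}(Y)),\ 4/5-\xi D(Y)/5\}&\text{if }D(Y)<T,\\ 1/5&\text{otherwise.}\end{cases}$$
Its values lie in $[1/5,4/5]$, and it is $(\xi/5)$-Lipschitz on each of the two regions. If $D(Y)<T\le D(Y')$, then
$$0\le\tilde f(Y)-\tilde f(Y')\le\frac\xi5\Big(\frac3\xi-D(Y)\Big)\le\frac\xi5\,d(Y,Y').$$
So $\tilde f$ is $\xi$-smooth on $\mathcal X^*$. Set $\tilde f=1/2$ outside $\mathcal X^*$. The resulting tester is $\xi$-private on $\mathcal X^*$, and $\tilde f(\iota(y))=f(y)$ for $y\in\mathcal C$. Each call to it can be answered with at most one query to $f$.

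Given a stretching procedure, run it on $\iota(x)$ with this tester. This algorithm satisfies the hypotheses of Theorem 3.3 with $\Delta=\xi'$. Hence $\xi'=\Omega(\sqrt{\xi/k})$, and $\sqrt{\xi/k}\ge\xi$ in the present case. $\square$

## D Typical Sets of a Statistical Model

In this section, we prove Theorem 3.7.

**Proof:** Put
$$N=\lfloor s/(24\ln s)\rfloor,\qquad M=s/N,\qquad \xi_0=M\xi/2,\qquad \ell=80k.$$
Then $24\ln s\le M\le48\ln s$. The hypotheses give $\ell\xi_0\le10^{-5}$ and $N\xi_0^2\ge s\xi^2\ge120^2$. Thus (1) holds with $\xi_0$ in place of $\xi$. Also $(ns)^k\le N^{\ell/8}$. Let $\mathcal C$ be a hard code for these parameters.

**The model.** Identify $[N]\times\{0,1\}$ with a subset of $[n]$. For $y\in\mathcal C$, let $p_y$ be uniform on $\{(i,y_i):i\in[N]\}$, and let $\mathcal D=\{p_y:y\in\mathcal C\}$.

For $I\in[N]^s$ and $x\in\{0,1\}^N$, let $X(I,x)$ be the dataset with entries $(I_j,x_{I_j})$. Call $I$ *balanced* if every index occurs between $M/2$ and $2M$ times. Define
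$$\mathcal X^*=\{X(I,y):\ I\text{ balanced},\ y\in\mathcal C\}.$$
This set is permutation-invariant. By Chernoff bounds, a uniform $I$ is unbalanced with probability at most $N(e^{-M/8}+e^{-M/3})\le1/s$. This proves the first claim.

**The reduction.** Given a $\xi_0$-smooth $f$ on $\mathcal C$, put $\tilde f(X(I,y))=f(y)$ on $\mathcal X^*$, and $\tilde f=1/2$ elsewhere. For balanced $I,I'$,
$$d\big(X(I,y),X(I',y')\big)\ge\frac M2\,d(y,y').$$
Indeed, if $y_i\ne y_i'$, the symbol $(i,y_i)$ occurs at least $M/2$ times in the first dataset and never in the second. So $\tilde f$ is $\xi$-smooth on $\mathcal X^*$.

On input $x\in\{0,1\}^N$, draw a uniformly random balanced $I$, and run the stretching procedure on $X(I,x)$ with the tester $\tilde f$. Changing one bit of $x$ changes at most $2M$ samples. Hence condition (a) of Theorem 3.3 holds with $\Delta=2M\xi'$.

If $f(y)=4/5$, the tester accepts samples from $p_y$ with probability at least $4/5-1/s\ge3/4$. The procedure must then accept them with probability at least $2/3$. Conditioned on balance, it accepts with probability at least $2/3-1/s\ge3/5$. The case $f(y)=1/5$ is symmetric, so (b) holds.

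Theorem 3.3 gives $2M\xi'=\Omega(\sqrt{M\xi/k})$, which is the second claim. $\square$

## E Proof of the Lemmas

### E.1 Proof of Lemma 3.2

**Proof:** We obtain the distance by the random coin-weighing argument of [ER63], and the graph by standard ball growing.

Let $m=\lceil6r\ln N/\ln(r+1)\rceil$. By (2), $m\le7r\ln N/\ln(r+1)\le N$. Choose $H\in\{0,1\}^{m\times N}$ uniformly at random.

Fix $a\in\{-1,0,1\}^N$ with $w$ nonzero entries, where $1\le w\le r$. Its inner product with a row of $H$ is a shifted $\mathrm{Bin}(w,1/2)$ variable. It vanishes with probability at most $2^{-w}\binom w{\lfloor w/2\rfloor}\le(w+1)^{-1/2}$. By concavity, $\ln(w+1)\ge(w/r)\ln(r+1)$. Therefore
$$\Pr[Ha=0]\le(w+1)^{-m/2}\le N^{-3w}.$$
There are at most $N^{2w}$ such vectors, and $\sum_{w\ge1}N^{-w}<1$. Fix an $H$ that annihilates none of them.

Let $c$ be a most frequent value of $Hx$ over the cube, and let $\mathcal C=\{x:Hx=c\}$. Distinct points of $\mathcal C$ are at distance greater than $r$.

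Let $V_j$ be the set of points within distance $j$ of $\mathcal C$. On $V_j$, each coordinate of $Hx$ takes at most $2j+1$ values, and each value of $Hx$ has at most $|\mathcal C|$ preimages. For $j\le113r$, we have $2j+1\le(r+1)^2$ by (2). Hence
$$|V_j|\le(r+1)^{2m}|\mathcal C|\le N^{14r}|\mathcal C|. \tag{6}$$

Put $L=\lceil56r/\ell\rceil$, so that $2\ell L\le113r$ and $N^{\ell L/4}\ge N^{14r}$. By (6), some $i\in\{0,\dots,L-1\}$ satisfies
$$|V_{2\ell(i+1)}|\le N^{\ell/4}\,|V_{2\ell i}|.$$
Join two points of $V_{2\ell(i+1)}$ if their distance is exactly $2\ell$. Every point of $V_{2\ell i}$ has the full degree $\binom N{2\ell}$, so the average degree is at least $N^{-\ell/4}\binom N{2\ell}$. Every nonempty graph has a nonempty subgraph whose minimum degree is at least half the original average degree. Take such a subgraph as $G$. $\square$

### E.2 Proof of Lemma B.1

**Proof:** Put $Z_f(X)=\sum_{Y\in\mathcal X^*}W^{rf(Y)-3d(X,Y)}$, so that $F=\frac1r\log_W(Z_f/Z_0)$. Moving to a neighbor changes each of $Z_f$ and $Z_0$ by a factor of at most $W^3$. This proves the first claim.

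At most $W^j$ datasets lie at distance $j$ from $X$. For $X\in\mathcal X^*$, the bound $r\xi\le1/8$ gives
$$1\le W^{-rf(X)}Z_f(X)\le\sum_{j\ge0}W^{j+j/8-3j}\le2.$$
Likewise $1\le Z_0(X)\le2$. This proves the second claim.

For the third claim, let $Y_0$ be a point of $\mathcal X^*$ nearest to $X$, and put $U=W^{r(f(Y)-f(Y_0))}$. If $d(X,Y)=j$, then $d(Y,Y_0)\le2j$, so
$$W^{-2r\xi j}\le U\le W^{2r\xi j}\le W^{j/4}.$$
Since $Z_0(X)\ge W^{-3r}$, for $j\ge3r$ we have
$$\Pr[d(X,Y)=j]\le W^{3r-2j}\le W^{-j}.$$
In particular, $d(X,Y)\le3r$ with probability at least $1/2$, so $\mathbf E[U]\ge\frac12W^{-6\xi r^2}$. Also,
$$\mathbf E[U^2]\le W^{12\xi r^2}+\sum_{j>3r}W^{-j/2}\le2\,W^{12\xi r^2}.$$
Dividing gives $\mathbf E[U^2]/\mathbf E[U]^2\le8W^{24\xi r^2}$, as claimed. $\square$
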